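# The Statistical and Computational Cost of Geodesic Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local metric learning when distances are measured along the geodesics of a metric tensor. The tensor is uniformly positive definite and $s$-Hölder on $\mathbb R^D$. The learner receives independent triplets, from an arbitrary distribution, that the tensor satisfies with margin $\varepsilon$. For fixed $D$ and $\varepsilon\to0$, we show that the exponent of $1/\varepsilon$ in the sample complexity is
$$D\min\{1/s,\ 4/(2+s)\}-O_s(D^{2/3}\log D).$$
In high dimension it therefore changes form at $s=2/3$. For $s\ge2$ and $D\ge2s+1$, it is exactly $(D-1)/s$. For $s<2$, we give a linear program that learns with exponent $4D/(2+s)$. If $D\ge3$ and pseudorandom functions exist in $\mathrm{NC}^1$, no polynomial-time learner in this range of $s$ has exponent below $4(D-1)/(2+s)$. Under that assumption, efficient learning needs polynomially more data than unrestricted learning when $2/3<s<2$ and $D$ is large.

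## 1 Introduction

Many learning algorithms see their data only through a distance, and the right distance depends on the task. Metric learning estimates it from comparisons between instances (Kulis, 2012; Bellet et al., 2013). One Mahalanobis matrix is often too rigid, so local methods let the matrix depend on the location. In the limit, one learns a *metric tensor*, which assigns a matrix to every point (Ramanan and Baker, 2011; Hauberg et al., 2012).

The distance defined by a tensor is the length of a shortest path. Shi, Bellet and Sha (2014) learn a smooth tensor as a sparse combination of rank-one matrices. They regard its geodesic distance as intractable, and use the matrix at the query point instead. They also leave open the search for a convex local formulation with a generalization bound. Both points lead to the same question: how much data, and how much computation, does it take to learn the geodesic distance itself?

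In this paper, we answer this question to leading order in the dimension, for the worst-case distribution of triplets. The statistical answer covers every Hölder smoothness $s>0$. The computational answer covers $s<2$ and uses a standard cryptographic assumption.

There are two natural strategies. One estimates the tensor, a function of $D$ variables, and uses $\varepsilon^{-D/s}$ triplets at margin $\varepsilon$. The other estimates the distance directly, as a function of $2D$ variables. For $s<2$, we show that the second strategy is a linear program and uses $\varepsilon^{-4D/(2+s)}$ triplets. Our main results are two lower bounds:

- As $D$ grows, no learner improves on the exponent of the better strategy by a constant factor.
- If pseudorandom functions exist in $\mathrm{NC}^1$, then for $s<2$ and $D\ge3$, no polynomial-time learner reduces the exponent of the linear program by more than a fraction $1/D$.

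For Lipschitz tensors, for example, $O(\varepsilon^{-D})$ triplets suffice, while under this assumption efficient learners need $\varepsilon^{-4(D-1)/3+o(1)}$.

Both lower bounds come from one construction, in which the geodesics of a Hölder tensor execute a reversible program. A path may deviate from the program, but it pays for each error according to the memory cell that it corrupts. A separate argument gives the exact exponent $(D-1)/s$ for $s\ge2$ and $D\ge2s+1$.

Section 2 introduces the setting and the linear program. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. All proofs are in Appendix A.

## 2 Proposed Approach

This section defines the learning problem and derives a convex formulation for it.

### 2.1 Main Idea

The data lie in $\mathcal X=[0,1]^D$, with $D\ge3$. Fix $s>0$, $M>0$ and $\kappa>1$. Let $\mathcal G_s$ be the set of symmetric matrix fields $g$ on $\mathbb R^D$ such that
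$$\kappa^{-1}I\preceq g\preceq\kappa I,\qquad \|g-I\|_{C^s}\le M.$$
The norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s+1-\lceil s\rceil$ of the highest ones. Thus $s=1$ means Lipschitz. Like Shi et al. (2014), we use squared distances:
$$d_g(x,x')=\min_{\gamma(0)=x,\ \gamma(1)=x'}E_\gamma(g),\qquad E_\gamma(g)=\int_0^1\dot\gamma^{\mathsf T}g(\gamma)\dot\gamma\,dt.$$

The *margin* of $f:\mathcal X^2\to\mathbb R$ on a triplet $(x,x',x'')$ is $\mu_f=f(x,x'')-f(x,x')$. A distribution $P$ over triplets is *$\varepsilon$-realizable* if some $g\in\mathcal G_s$ has $\mu_{d_g}\ge\varepsilon$ almost surely.

A learner receives $n$ independent triplets from $P$. It then receives a fresh triplet with its last two points shuffled, and must recover their order. It *succeeds* if it does so with probability at least $9/10$ for every $\varepsilon$-realizable $P$. It need not output a tensor. We write $n_s(\varepsilon)$ for the least $n\ge1$ at which some learner succeeds. A learner is *efficient* if, on rational inputs, it is computed by randomized circuits of size polynomial in $1/\varepsilon$ and the input length. This includes all polynomial-time algorithms.

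Throughout, $\varepsilon$ is small and $1/\varepsilon$ is an integer. Constants $c,C>0$ and the degrees of polynomials may depend on $s,D,M,\kappa$.

The idea behind our formulation is that $d_g$ is more regular from above than from below. When an endpoint moves, one can keep most of the shortest path and bend only a short piece near that endpoint. For $s<2$, this shows that $d_g$ is within $\varepsilon/4$ of a function
$$z\mapsto B|z|^2-\varphi(z),\qquad z\in\mathcal X^2,$$
where $\varphi$ is convex, $B=\lceil C_0\,\varepsilon^{-(2-s)/(2+s)}\rceil$, and $C_0$ is a large constant. We learn $\varphi$ in place of $g$.

### 2.2 Optimization

Let $z_{2i-1}=(x_i,x_i')$ and $z_{2i}=(x_i,x_i'')$ be the two pairs of the $i$-th training triplet. We seek values $\varphi_a\in[-3DB,3DB]$ and slopes $\xi_a\in[-3B,3B]^{2D}$ such that
$$
\begin{aligned}
&\varphi_b\ge\varphi_a+\xi_a\cdot(z_b-z_a)&&\text{for all }a,b\le2n,\\
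&\big(B|z_{2i}|^2-\varphi_{2i}\big)-\big(B|z_{2i-1}|^2-\varphi_{2i-1}\big)\ge\varepsilon/2&&\text{for all }i\le n.
\end{aligned}\tag{1}
$$
The learned dissimilarity is
$$\hat f(z)=B|z|^2-\max_a\{\varphi_a+\xi_a\cdot(z-z_a)\}.$$
Problem (1) is a linear program with $O(n^2)$ constraints, and it computes no geodesic. Its output is defined for every pair of points, though it need not be a metric.

## 3 Theoretical Analysis

Let $\mathcal R(f)=P(\mu_f\le0)$, and let $\mathcal R^\varepsilon_{emp}(f)$ be the fraction of training triplets with $\mu_f\le\varepsilon$. Put
$$\alpha(s)=\min\Big\{\frac1s,\ \frac4{2+s}\Big\}.$$

**Theorem 1 (Generalization).** *Let $\delta\in(0,1)$.*

*(a) For any $s>0$ and any $P$, with probability at least $1-\delta$, every $g\in\mathcal G_s$ satisfies*
$$\mathcal R(d_g)\le\mathcal R^\varepsilon_{emp}(d_g)+\sqrt{\frac{C\varepsilon^{-D\alpha(s)}+\ln(1/\delta)}{2n}}.$$

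*(b) If $0<s<2$ and $P$ is $\varepsilon$-realizable, then (1) is almost surely feasible. With probability at least $1-\delta$, every solution satisfies*
$$\mathcal R(\hat f)\le\sqrt{\frac{C\varepsilon^{-4D/(2+s)}+\ln(1/\delta)}{2n}}.$$

Part (a) is uniform over $\mathcal G_s$, so it also covers local minima of nonconvex objectives over this class. Our first main result shows that its exponent is optimal to leading order in $D$.

**Theorem 2 (Sample complexity).** *For every $s>0$ there is a constant $C_s$, depending only on $s$, such that for all $D\ge3$ and all sufficiently small $\varepsilon$,*
$$\varepsilon^{-D\alpha(s)+C_sD^{2/3}\log D}\le n_s(\varepsilon)\le C\varepsilon^{-D\alpha(s)}.$$

This lower bound is informative only for large $D$. The next one is informative for every $D\ge3$, under the following assumption.

**Assumption (pseudorandom functions in $\mathrm{NC}^1$).** There are keyed functions $f_k:\{0,1\}^\lambda\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log\lambda)$. Every polynomial-size family of oracle circuits has advantage $o(1)$ in distinguishing $f_k$, for a random key, from a uniformly random function.

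The assumption follows from the nonuniform decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

**Theorem 3 (Efficient learners).** *Suppose that the assumption holds. Let $0<s<2$, $D\ge3$ and $\alpha'<4(D-1)/(2+s)$. Every efficient learner needs more than $\varepsilon^{-\alpha'}$ triplets to succeed, for all sufficiently small $\varepsilon$.*

Together with Theorem 2, this gives a polynomial gap between efficient and unrestricted learners whenever $s<2$ and $D(3s-2)>4s$. For Lipschitz tensors, this condition is $D\ge5$. The gap applies to every convex relaxation that can be solved in polynomial time.

For smoother tensors, we determine the exponent exactly.

**Theorem 4 (Smooth tensors).** *If $s\ge2$ and $D\ge2s+1$, then*
$$c\,\varepsilon^{-(D-1)/s}\le n_s(\varepsilon)\le C\varepsilon^{-(D-1)/s}\log^4(1/\varepsilon).$$

For comparison, suppose that the triplets are generated by the simplified distance $(x-x')^{\mathsf T}g(x)(x-x')$. Then $\Theta(\varepsilon^{-D/s})$ triplets are necessary, and they suffice for an efficient learner (Appendix A.7). The table lists all exponents to leading order in $D$.

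| Smoothness | Geodesic, any learner | Geodesic, efficient learner | Simplified distance |
|---|---|---|---|
| $0<s\le2/3$ | $4D/(2+s)$ | $4D/(2+s)$ | $D/s$ |
| $2/3<s<2$ | $D/s$ | $4D/(2+s)$, under the assumption | $D/s$ |
| $s\ge2$ | $D/s$ | not determined here | $D/s$ |

Below $s=2/3$, geodesic distances are easier to learn than their simplification. Between $2/3$ and $2$, their extra cost is computational.

## 4 Related Work

We review the closest results and the sources of our techniques. Gruffaz and Sassen (2025) survey Riemannian metric learning.

**Global methods.** Verma and Branson (2015) and Jain et al. (2017) analyze the sample complexity of Mahalanobis metrics. Aalto and Verma (2019) learn linear transformations on a given manifold, and Tatli et al. (2025) treat kernelized metrics. None of these classes is defined by shortest paths through an arbitrary unknown tensor.

**Local methods.** The closest learning result is that of Kumar and Dasgupta (2024). They learn general smooth distances from adaptive triplet queries, at a cost roughly quadratic in the size of a cover of the domain. Huang et al. (2026) recover geodesic distances from random geometric graphs, and Taupin (2026) estimates conformal metrics from point samples. These works use other observation models. We know of no earlier lower bound that identifies the dependence on $s$ in Theorem 2 or Theorem 3.

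**Semiconcavity.** One-sided regularity of value functions is classical (Cannarsa and Sinestrari, 2004). Ancona et al. (2016) use it to bound the entropy of solutions of Hamilton–Jacobi equations. The first constraint in (1) is the usual one in convex regression (Seijo and Sen, 2011).

**Lower bounds.** We use the sphere construction of Behrend (1946). Hesse (2003), Coppersmith and Elkin (2006) and Abboud and Bodwin (2017) use convex sets of lattice vectors in this way to force unique paths in graphs. Canny and Reif (1987) encode computation in shortest paths, and Moore (1990) encodes a tape in the digits of a position. Cryptographic hardness of learning goes back to Kearns and Valiant (1994), and its effect on sample size to Decatur et al. (1999). Our additions are the simulation under a Hölder constraint, with a cost for each error, and the program in Appendix A.4 that protects its own memory.

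## 5 Conclusion

We determined the distribution-free sample complexity exponent of geodesic metric learning to leading order in the dimension, for every Hölder smoothness. To that order, a linear program is optimal among all learners for $s\le2/3$. Under a cryptographic assumption, it remains optimal among efficient learners for all $s<2$. The exact exponents in small dimension, and the power of efficient learners for $s\ge2$, are not settled here.

## Appendix A Detailed Analysis

### A.1 Preliminaries

Minimizers of $E_\gamma(g)$ exist and have constant $g$-speed. Between points of $\mathcal X$, they satisfy $|\dot\gamma|\le C$ and stay in a fixed ball $\Omega$. The functions $d_g$ are uniformly bounded and uniformly Lipschitz on $\mathcal X^2$. For $s<2$, we write
$$p=1+s/2,\qquad q=1-s/2.$$

Let $H_{\mathcal F}(\varepsilon)$ be the logarithm of the sup-norm $\varepsilon$-covering number of a class $\mathcal F$. We write $H_s$ when $\mathcal F=\{d_g:g\in\mathcal G_s\}$. A set of triplets is *$\varepsilon$-shattered* if every choice of orders for their last two points is satisfied with margin $\varepsilon$ by some $g\in\mathcal G_s$.

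**Lemma 1.** *(a) With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathcal R(f)\le\mathcal R^\varepsilon_{emp}(f)+\sqrt{\frac{H_{\mathcal F}(\varepsilon/4)+\ln(1/\delta)}{2n}}.$$
*In particular, $n_s(\varepsilon)\le C(1+H_s(\varepsilon/8))$.*

*(b) If $N$ triplets are $\varepsilon$-shattered, then $n_s(\varepsilon')>N/2$ for all $\varepsilon'\le\varepsilon$.*

*Proof.* (a) Let $f'$ be an element of the cover within $\varepsilon/4$ of $f$. Then $\mu_f\le0$ implies $\mu_{f'}\le\varepsilon/2$, which implies $\mu_f\le\varepsilon$. Apply Hoeffding's inequality to the events $\{\mu_{f'}\le\varepsilon/2\}$ and take a union bound. For the last claim, choose a tensor with margin $\varepsilon$ on the sample and use the bound at $\varepsilon/2$.

(b) Order the triplets at random and let $P$ be uniform on them. If $n\le N/2$, the test triplet is unseen with probability at least $1/2$. The error probability is then at least $1/4$. ∎

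**Lemma 2 (Behrend, 1946).** *The box $\{0,\dots,U-1\}^K$ contains at least $U^{K-2}/K$ vectors of equal Euclidean norm. If $v,v_1,\dots,v_\ell$ belong to such a set and $\sum_iv_i=\ell v$, then every $v_i$ equals $v$.*

*Proof.* The squared norm takes at most $KU^2$ values. The hypotheses give $\sum_i|v_i-v|^2=0$. ∎

We call such a set a *sphere*.

### A.2 Generalization Bounds

We prove Theorem 1 and the upper bound in Theorem 2.

Evaluating each tensor on the minimizers of the other gives $|d_g-d_{g'}|\le C\|g-g'\|_{L^\infty(\Omega)}$. Hölder balls on $\Omega$ have entropy $O(\varepsilon^{-D/s})$ (Kolmogorov and Tikhomirov, 1961). Hence $H_s(\varepsilon)\le C\varepsilon^{-D/s}$.

Now let $s<2$. Take a small $\rho>0$ and put $\ell=\rho^q\le1/2$. Let $\gamma$ be a minimizer for $z\in\mathcal X^2$, and let $w=(w_0,w_1)$ satisfy $z+w\in\mathcal X^2$. Define
$$\phi(t)=(1-t/\ell)_+\,w_0+(1-(1-t)/\ell)_+\,w_1.$$
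Then
$$E_{\gamma+\phi}(g)-E_\gamma(g)=\int_0^1\Big(\dot\gamma^{\mathsf T}[g(\gamma+\phi)-g(\gamma)]\dot\gamma+2\dot\gamma^{\mathsf T}g(\gamma+\phi)\dot\phi+\dot\phi^{\mathsf T}g(\gamma+\phi)\dot\phi\Big)dt.$$
Apart from a linear function of $w$ with bounded coefficients, the three terms contribute
$$O(\ell|w|^s),\qquad O(|w|^{1+\min(s,1)}),\qquad O(|w|^2/\ell).$$
Since $w$ is bounded, the second is $O(\ell|w|^s+|w|^2/\ell)$. Considering $|w|\le\rho$ and $|w|>\rho$ separately gives $\ell|w|^s\le\rho^p+|w|^2/\ell$. Therefore
$$d_g(z+w)\le d_g(z)+\zeta_z\cdot w+C_1\rho^p+C_1|w|^2/\ell,\qquad|\zeta_z|\le C_1.$$

Choose $\rho$ with $C_1\rho^p=\varepsilon/4$, and choose $C_0$ so that $B\ge C_1/\ell$. The function
$$f(y)=\inf_{z\in\mathcal X^2}\big\{d_g(z)+\zeta_z\cdot(y-z)+B|y-z|^2\big\}$$
satisfies $d_g-\varepsilon/4\le f\le d_g$ on $\mathcal X^2$. Moreover, $\varphi(y)=B|y|^2-f(y)$ is a supremum of affine functions with slopes in $[-3B,3B]^{2D}$, and $|\varphi|\le3DB$ on $\mathcal X^2$. If $g$ has margin $\varepsilon$ on the sample, the values and subgradients of $\varphi$ solve (1).

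Every such $f$, and every output $\hat f$, has the form $B(|y|^2-\psi(y))$. Here $\psi$ is convex, bounded by $C$ and $C$-Lipschitz. On a cube of dimension $2D$, these functions $\psi$ have entropy $O(\eta^{-D})$ at scale $\eta$ (Bronshtein, 1976). The resulting class $\mathcal F$ thus satisfies
$$H_{\mathcal F}(\varepsilon/16)\le C(B/\varepsilon)^D\le C\varepsilon^{-4D/(2+s)},$$
and the same bound holds for $H_s(\varepsilon)$. Lemma 1 gives Theorem 1(a) and the upper bound in Theorem 2. For Theorem 1(b), apply it to $\mathcal F$ at margin $\varepsilon/4$, where $\hat f$ has zero empirical loss. ∎

### A.3 Simulating a Program with a Tensor

Let $0<s<2$ and $D'=D-1\ge2$. Fix a number of cells $m$. For a large integer $L$, put
$$\Lambda=20D'L,\qquad A=\{0,\dots,L-1\}^{D'}.$$
In A.3–A.5, $L$ tends to infinity after $m$ and the other fixed parameters have been chosen. Constants never depend on $L$, the program or its inputs.

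A *tape* is an element of $A^m$. A *gate at position $k$* applies a permutation of $A^2$ to cells $k$ and $k+1$, and has *duration* $\Lambda^{-qk}$. A *program* is a sequence of $G$ gates, and its duration is the sum of their durations. We write $a^n$ for the tape obtained from input $a$ after $n$ gates.

If two tapes first differ in cell $k$, put $\omega(a,b)=\Lambda^{-pk}$. With $\omega(a,a)=0$, this is a metric. Later cells are thus faster to operate on and cheaper to corrupt.

**Definition 1.** Let $\sigma\subseteq A^m$ be a set of *open* inputs. A *forgery* from $a$ to $b$ is a sequence $i_1,\dots,i_G\in\sigma$. Its cost is
$$\omega(a,i_1^0)+\sum_{n=1}^{G-1}\omega(i_n^n,i_{n+1}^n)+\omega(i_G^G,b).$$
A forgery follows the run of $i_n$ during gate $n$. We call the $G+1$ comparisons in its cost *junctions*.

**Proposition 1.** *There is an integer $k_1$, depending only on $s$, with the following property. Fix an integer $\Xi\ge1$, let $L$ be large, and put $\varepsilon=\Lambda^{-\Xi-k_1}$. There are rational triplets $z(a,b)$, indexed by pairs of tapes, whose first point determines $a$. For every program of duration at most $\Lambda^2$ and every $\sigma$, some $g\in\mathcal G_s$ satisfies the following for all $a,b$.*

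*(i) If $a\in\sigma$ and $a^G=b$, then $z(a,b)$ has margin at least $\varepsilon$.*

*(ii) Suppose that every forgery from $a$ to $b$ costs at least $\Lambda^{-\Xi}$, and that $\omega(a,a')\le\Lambda^{-\Xi-7}$ for some $a'\in\sigma$. Then $z(a,b)$ has margin at most $-\varepsilon$.*

*Proof.* Write points as $(t,u)\in\mathbb R\times\mathbb R^{D'}$, and translate $\mathcal X$ to $[-\frac12,\frac12]\times[0,1]^{D'}$. We treat $t$ as time. Put
$$T=\tfrac14,\qquad k_0=\lceil5/q\rceil,\qquad k_1=2k_0+5,\qquad r_k=\Lambda^{-k-k_0}.$$
Encode a tape as $u(a)=\sum_kr_ka_k$. The cells after cell $k$ contribute at most $r_k/10$ to an encoding, or to a difference of two encodings. Hence tapes that first differ in cell $k$ are at distance between $r_k/2$ and $r_{k-1}$. Define
$$z(a,b)=\big((0,u(a)),\ (T,u(b)),\ (-T-2\varepsilon,u(a))\big).$$

*Step 1: runs become curves.* Consider a gate at position $k$, and put $r=r_{k+1}$. The first $k+1$ cells specify a point of $r\mathbb Z^{D'}$. Tile this lattice by blocks with $\Lambda^2$ points per side. The first $k-1$ cells select the block, so the gate extends to a permutation within each block.

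Every permutation of a $D'$-dimensional grid with $w$ points per side can be performed in $2D'w$ rounds, each swapping the endpoints of the edges of a matching (Alon et al., 1994). We perform these rounds in all blocks simultaneously. Each round takes time $\theta r^q$, where $\theta$ is a large constant.

During a round, matched points $o\pm re/2$ move along
$$o\pm r\big(\tfrac12\cos\vartheta\;e+\tfrac14\sin\vartheta\;e'\big),$$
where $e$ and $e'$ are distinct coordinate vectors. The angle $\vartheta$ goes from $0$ to $\pi$ by a fixed smooth profile that is constant near both ends. Every point stays within $r/4$ of its own edge, so all points remain at least $r/2$ apart.

Each encoded tape moves rigidly with its lattice point. The whole program takes time at most $C\Lambda^{4-qk_0}<T$, and we let all points rest afterwards. Each input $i$ thus traces a curve $(t,u_i(t))$, $0\le t\le T$, which we call its *wire*.

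If two tapes first differ in cell $l$ just before a gate, then throughout that gate their wires satisfy
$$|u_i(t)-u_j(t)|\ge r_{l+2}/4.\tag{2}$$
Indeed, for $l>k+1$ they move together. For $k-1\le l\le k+1$ they follow different lattice points, and so stay $3r/10$ apart. For $l\le k-2$ they start $r_l/2$ apart and move by only $O(r_{k-1})$. The same bound holds during the final rest.

*Step 2: the tensor.* Let $\chi$ be a smooth function that equals $1$ on the ball of radius $1/8$ and vanishes outside the ball of radius $1/5$. During a round, define
$$S(t,u)=\sum_y\chi\Big(\frac{u-y(t)}r\Big)\,\dot y(t)\cdot(u-y(t)),$$
where $y$ ranges over the moving lattice points. Put $S=0$ at all other times, and let $V=\nabla_uS$. Every wire solves $\dot u_i=V(t,u_i)$.

Within a round, $S$ is $\theta^{-1}r^p$ times a function of $(t/(\theta r^q),u/r)$ with uniformly bounded derivatives. Since $\theta r^q\ge r$, derivatives of order $j\le2$ satisfy
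$$|\partial^jV|\le C\theta^{-1}r^{s/2-j},\qquad|\partial^jS_t|+\big|\partial^j|V|^2\big|\le C\theta^{-2}r^{s-j},$$
with $C$ independent of $\theta$. Also, $S$ vanishes near the ends of each round. It follows that $\|V\|_{C^{s/2}}$, $\|S_t\|_{C^s}$ and $\||V|^2\|_{C^s}$ are $O(1/\theta)$.

Let $Z$ be the union of the open wires and the set $\{t\notin(0,T)\}$. There is a regularized distance $\Delta\asymp\operatorname{dist}(\cdot,Z)$ that is smooth off $Z$ and satisfies $|\partial^j\Delta|\le C\operatorname{dist}(\cdot,Z)^{1-j}$, with constants independent of $Z$ (Stein, 1970, Chapter VI, Theorem 2). These estimates give $\|\Delta^s\|_{C^s}\le C$. Define
$$g_0=(1+S_t+|V|^2)\big((1+S_t)\,dt^2+|du|^2\big),\qquad g=(1+\Delta^s/\theta)^2g_0.$$
Fix $\theta$ so large that $g\in\mathcal G_s$, $g\succeq I/4$, $|S_t|\le1/4$ and $|V|\le1/4$. Note that $g=I$ for $t\notin(0,T)$.

Let $F=t+S$. For a tangent vector $\dot\gamma=(\dot t,\dot u)$, expansion gives
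$$|\dot\gamma|_{g_0}^2-dF(\dot\gamma)^2=(1+S_t)|\dot u-V\dot t|^2+|V|^2|\dot u|^2-(V\cdot\dot u)^2.$$
Consequently, at unit Euclidean speed,
$$|\dot\gamma|_g-dF(\dot\gamma)\ge c\big(|\dot u-V\dot t|^2+\operatorname{dist}(\gamma,Z)^s\big).\tag{3}$$
We call the integral of the left side the *excess* of a path. It is nonnegative, and it vanishes along open wires.

Thus the ends of an open wire are at squared distance $T^2$. Likewise, the first and third points of $z(a,b)$ are at squared distance $(T+2\varepsilon)^2$. This proves (i).

*Step 3: a path yields a forgery.* Assume the hypotheses of (ii), and put
$$\eta=\Lambda^{-\Xi-p(k_0+2)}/16.$$
Take a polygonal path from $(0,u(a))$ to $(T,u(b))$, at unit Euclidean speed. Such paths suffice to compute the distance.

Let $t^*$ be the running maximum of $t$, capped at $T$. The path splits into *forward pieces*, on which $t=t^*$ increases, and *excursions*, on which $t^*$ is constant. The two ends of an excursion have the same $t$, so $F$ changes by at most a quarter of its Euclidean length. Its excess is therefore at least a quarter of that length.

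Let $\rho_0=\min_{i\in\sigma}|u-u_i(t^*)|$. We maintain a current wire $i$ and put $\rho=|u-u_i(t^*)|$. The current wire changes by *jumps*:

- At the start, jump from the wire of $a$ to a nearest open wire.
- Whenever $\rho=2\rho_0>0$, jump to a nearest open wire.
- At the end, jump to the wire that ends at $(T,u(b))$.

This keeps $\rho\le2\rho_0$. There are finitely many jumps, because the wires have positive minimum separation.

Charge $x^p$ for a jump across distance $x$. Let $i_n$ be the current wire just before $t^*$ reaches the end of gate $n$. This sequence is a forgery. By (2) and the triangle inequality for $\omega$, the total charge is at least $\Lambda^{-p(k_0+2)}/16$ times its cost. The total charge is therefore at least $\eta$.

*Step 4: the excess pays for the jumps.* Let $\Phi$ be the charge so far plus $9\rho^p$. After the first jump, the hypothesis on $a'$ gives
$$\Phi\le10\Lambda^{p-pk_0-\Xi-7}\le\eta/4.$$
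An intermediate jump does not increase $\Phi$, since $3^p\le9(2^p-1)$. Just before the last jump, $\Phi\ge\eta$. Stop at the first moment when $\Phi=\eta$. Until then, $\rho\le\eta^{1/p}\le1$.

On excursions, $\dot\Phi\le18$, so the increase of $\Phi$ is at most a constant times the excess. On forward pieces, the Hölder bound on $V$ gives $|\dot\rho|\le|\dot u-V\dot t|+C\rho^{s/2}$. Unit speed gives $1\le2|\dot u-V\dot t|^2+3\dot t$. Hence
$$\dot\Phi\le C\big(|\dot u-V\dot t|^2+\rho^s\big)\le C\big(|\dot u-V\dot t|^2+\rho^s\dot t\big).$$

The wires are graphs of $1$-Lipschitz functions, so $\operatorname{dist}(\gamma,Z)\ge\min\{\rho/4,\,t,\,T-t\}$. Thus (3) controls $\rho^s\dot t$, except when $t$ is within $\eta^{1/p}$ of $0$ or $T$. Those times contribute at most $2\eta^{(1+s)/p}$ to its integral. We obtain
$$\tfrac34\eta\le C\cdot\text{excess}+C\eta^{(1+s)/p}.$$
Since $1+s>p$, the excess is at least $c\eta\ge4\varepsilon$ for large $L$. Every path therefore has length at least $T+4\varepsilon$. As $(T+4\varepsilon)^2-(T+2\varepsilon)^2\ge\varepsilon$, this proves (ii). ∎

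### A.4 Lower Bound for All Learners

We prove the lower bound in Theorem 2 for $s<2$. The case $s\ge2$ follows from A.6. By enlarging $C_s$, we may assume that $D$ is large. Let $m$ be a power of two with $D'^{1/3}\le m<2D'^{1/3}$, and put
$$\beta=1/\alpha(s)=\max\{s,p/2\},\qquad\Xi=\lceil\beta m\rceil+3.$$
We construct a program in which no admissible run can be cheaply forged from the others. Each register in the later half of the tape is repeatedly checked by two registers that are more expensive to corrupt.

**Registers and schedule.** Registers $1,\dots,m-1$ form a binary tree. The parent of $j\ge2$ is $\pi(j)=\lfloor j/2\rfloor$, and the leaves are the registers $j\ge m/2$. Register $j$ is stored in cell $m-j$. Cell $m$ is a scratch cell.

Let $\lambda$ be an even integer in $[\Lambda^{2q},\Lambda^{2q}+2]$. Put
$$\tau=\lambda^{m/2-1},\qquad\tau_j=\min\{\lambda^{j-1},\tau\}.$$
The program has *ticks* $1,\dots,\tau$. Register $1$ is never updated. Register $j\ge2$ is updated at the ticks
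$$t\equiv(j\bmod2)\,\tau_{\pi(j)}\pmod{2\tau_{\pi(j)}}.$$
Within a tick, updates occur in increasing order of $j$. Writing $y_j$ for the value of register $j$, an update performs
$$y_j\leftarrow y_j\pm\iota(y_{\pi(j)}),$$
with the plus sign when $\lceil t/\tau_j\rceil$ is odd. Here $\iota$ is an injection into a sphere, chosen below for each level of the tree.

An input is *admissible* if the scratch cell is zero and every register lies in $\{0,\dots,R-1\}^m$. By induction down the tree, each register $j$ has one fixed value after the even multiples of $\tau_j$, and one after the odd multiples. Indeed, a child always reads the same one of its parent's two values. It then alternates between equally many additions and subtractions of one vector.

**Space.** Let $Q_0=R$, and define
$$U_\nu=\lceil mQ_\nu^{m/(m-2)}\rceil,\qquad Q_{\nu+1}=R+\tau U_\nu.$$
By Lemma 2, $\{0,\dots,Q_\nu-1\}^m$ injects into a sphere in $\{0,\dots,U_\nu-1\}^m$. We use this injection for parents at depth $\nu$. Registers at depth $\nu$ then stay in $\{0,\dots,Q_\nu-1\}^m$.

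Put $h=\log_2m$ and $R=\lfloor\Lambda^x\rfloor$, where $x$ is defined by
$$m(x+hm)=(D'-1)(1-2/m)^h.$$
Then $mx=D-O(D^{2/3}\log D)>0$. Since $\tau\le C\Lambda^m$, the recursion gives $Q_\nu^m\le C\Lambda^{D'-1}\le|A|$ for all $\nu\le h$. Thus every value fits in a cell.

**Duration.** To update $j$, move the scratch cell by adjacent swaps until it directly follows the parent, and load $\iota(y_{\pi(j)})$. Move it until it directly follows register $j$, and apply the *addition gate*, with the appropriate sign. Then move it back, unloading it on the way. Each operation is injective on the values that occur, so it extends to a gate. Register $j$ always occupies cell $m-j$ or $m-j+1$.

An update of $j$ uses $O(m)$ gates at positions at least $m-j$. The number of updates of $j$ is at most $\lambda^{m/2-\pi(j)}\le C\Lambda^{q(m-j+1)}$. The total duration is therefore at most $C\Lambda^q\le\Lambda^2$.

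**Lemma 3.** *Let $\sigma$ consist of admissible inputs, and let $a\notin\sigma$ be admissible. Every forgery from $a$ to $a^G$ costs at least $\Lambda^{-\Xi}$.*

*Proof.* Suppose that a forgery costs less. Call a junction *$j$-bad* if its two tapes disagree on register $j$, and let $N_j$ count these junctions. Each costs at least $\Lambda^{-p(m-j+1)}$. For $j\le m/2$, this gives
$$N_j\tau_j/\tau\le\Lambda^{p(m-j)-q(m-2j)+2-\Xi}.$$
The function $p(m-j)-q(m-2j)$ is affine in $j$. It equals $sm$ at $j=0$ and $pm/2$ at $j=m/2$, so it is at most $\beta m$. Hence
$$N_j\tau_j/\tau\le1/\Lambda.\tag{4}$$
The estimate at $j=m/2$ also applies to every leaf, so leaves have no bad junctions.

Assign each junction to the tick of the next gate, and the final junction to tick $\tau$. Choose a tick uniformly at random. Let $(t_j,t_j']$ be the interval between consecutive multiples of $\tau_j$ that contains it. These intervals are nested.

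Fix $j<m/2$. By (4), the ticks in $[t_j,t_j']$ contain a $j$-bad junction with probability at most $2/\Lambda$. Also, $t_j=t_{j+1}$ with probability $1/\lambda$. For large $L$, we can choose the tick so that none of these events occurs for any $j<m/2$. Then
$$t_1>t_2>\dots>t_{m/2}=0.$$

Let $y_j(n)$ and $y_j^*(n)$ be the values of register $j$ in $i_n^n$ and $a^n$, with $i_0=a$. For a leaf, let $J_j=[0,G]$. For an internal register $j$, exactly one child has an addition gate at tick $t_j$, and exactly one has an addition gate at tick $t_j'$. Let $J_j$ be the interval of gate indices between these two gates, inclusive.

We prove two claims by descending induction on $j$:

1. We have $y_j=y_j^*$ throughout $J_j$.
2. If $j\ge2$, then $y_{\pi(j)}=y_{\pi(j)}^*$ at every addition gate of $j$ in the ticks $(t_j,t_j']$.

First, $y_j=y_j^*$ at both ends of $J_j$. For a leaf, this holds because the forgery goes from $a$ to $a^G$ and has no $j$-bad junction. For an internal register, it follows from claim 2 for its children, whose intervals contain both $t_j$ and $t_j'$.

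There is no $j$-bad junction inside $J_j$. So $y_j$ changes there only at its own addition gates, each time by $\pm\iota(y_{\pi(j)})$. These are exactly its additions in the ticks $(t_j,t_j']$, because parents are updated before their children. They all have the same sign, and the true run uses the same sphere vector at all of them.

The forged and true increments have equal sums. By Lemma 2, they are equal one by one. This proves claim 1, and injectivity of $\iota$ gives claim 2. For $j=1$ there are no additions, and claim 1 is immediate.

Let $n$ be the first gate of $J_1$. It belongs to every $J_j$, since $t_j<t_1<t_j'$ for $j\ge2$. Thus $i_n^n$ and $a^n$ agree on all registers. They also agree on the scratch cell, which holds $\iota(y_1(n))$. Gates are invertible, so $i_n=a$. This contradicts $a\notin\sigma$. ∎

**Shattering.** Keep open every admissible input whose first register is zero, and open an arbitrary subset of the other admissible inputs. Every admissible $a$ has an open $a'$ with
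$$\omega(a,a')\le\Lambda^{-p(m-1)}\le\Lambda^{-\Xi-7},$$
because $p>\beta$ and $m$ is large.

By Proposition 1 and Lemma 3, the triplets $z(a,a^G)$, for admissible $a$ with nonzero first register, are shattered at margin $\varepsilon_L=\Lambda^{-\Xi-k_1}$. Their number is $N=\Lambda^{(m-1)mx-o(1)}$, so
$$\lim_{L\to\infty}\frac{\log N}{\log(1/\varepsilon_L)}=\frac{(m-1)mx}{\Xi+k_1}=D\alpha(s)-O_s(D^{2/3}\log D).$$
Since $\varepsilon_{L+1}/\varepsilon_L\to1$, Lemma 1(b) gives the bound for all small $\varepsilon$. ∎

### A.5 Lower Bound for Efficient Learners

We prove Theorem 3. Fix large integers $K$ and $m$, and use a tape of $2m+1$ cells. It holds a state in $\{1,\dots,5\}$, then counters $X_1,\dots,X_m$, then velocities $v_1,\dots,v_m$.

Put $R=\lfloor L^{D'/K-1/K^2}\rfloor$. An input is open if its state is $1$, its counters lie in $\{0,\dots,R-1\}^K$, and its velocities lie in a fixed largest sphere of that box. The number of open inputs is
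$$N\ge(R^{2K-2}/K)^m=\Lambda^{2m(1-1/K)(D'-1/K)-o(1)}.$$

A *step* carries each $v_j$ in turn to the cell after its counter, adds it, and carries it back. The program makes $\ell$ steps, where $\ell+1\le L^{1/K^2}$. All counter values then fit in a cell.

**Reading the input.** Let $w=\lceil D'\log_2L\rceil$. For an open input $a$, let $\bar a$ list in binary the coordinates of every $X_j$ and $X_j+v_j$, modulo every integer up to $w$. This string has length $O(\log^2L)$. It determines $a$, because $\operatorname{lcm}(1,\dots,w)\ge2^w$ for $w\ge7$ (Nair, 1982).

After $t$ steps, counter $j$ holds $X_j+tv_j$. Any given bit of $\bar a$ can therefore be read from one counter whenever $t$ has the appropriate residue, $0$ or $1$, for its modulus. This happens at least once in any $w$ consecutive steps.

**Evaluating the function.** By Barrington's theorem (1989), $f_k$ is computed by $\lambda^{c_0}$ instructions, for a constant integer $c_0$. Each instruction reads one input bit and selects a permutation of $\{1,\dots,5\}$. Their product is the identity if the output is $0$, and $(1\,2\,3\,4\,5)$ if it is $1$.

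Take $\lambda=\lfloor L^{1/(2c_0K^2)}\rfloor$ and $\ell=w\lambda^{c_0}$, and pad $\bar a$ with zeros to length $\lambda$. Give each instruction $w$ steps. When its bit is available, move the state next to the relevant counter, apply the selected permutation, and move the state back. The program has at most $C\ell\le\Lambda^2$ gates. Its final state is $1+f_k(\bar a)$.

Let $b_a$ be the tape with state $2$, counters $X_j+\ell v_j$, and velocities $v_j$. It does not depend on the key. If $f_k(\bar a)=1$, then $a^G=b_a$.

Suppose that a forgery from $a$ to $b_a$ costs less than $\Lambda^{-p(m+2)}$. Every junction then preserves the first $m+2$ cells, which always contain the state and all counters. Counter $j$ receives $\ell$ sphere vectors with sum $\ell v_j$. By Lemma 2, each of them is $v_j$. The counters therefore follow the true run, and so does the state. The final state is $2$, which forces $f_k(\bar a)=1$.

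Apply Proposition 1 with $\Xi=\lceil p(m+2)\rceil$ and $a'=a$. For each key, one tensor gives $z(a,b_a)$ margin at least $\varepsilon_L=\Lambda^{-\Xi-k_1}$ when $f_k(\bar a)=1$, and at most $-\varepsilon_L$ otherwise. Moreover,
$$\liminf_{L\to\infty}\frac{\log N}{\log(1/\varepsilon_L)}\ge\frac{2m(1-1/K)(D'-1/K)}{\Xi+k_1}.$$
As $K,m\to\infty$, the right side tends to $2D'/p=4(D-1)/(2+s)$. Fix $K$ and $m$ so that it exceeds $\alpha'$.

**The reduction.** Suppose that an efficient learner succeeds with $n\le\varepsilon^{-\alpha'}$ for arbitrarily small $\varepsilon$. For each such $\varepsilon$, take the largest $L$ with $\varepsilon_L\ge\varepsilon$. Then $n\le N/2$ once $\varepsilon$ is small.

Given an oracle $f$, draw $n+1$ independent uniform open inputs, and order each triplet $z(a,b_a)$ according to $f(\bar a)$. Train the learner on the first $n$ triplets, and accept if it orders the last one correctly.

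If $f=f_k$, the distribution is $\varepsilon$-realizable, so we accept with probability at least $9/10$. If $f$ is uniformly random, we accept with probability at most $1/2+n/(2N)\le3/4$. The table of all $N$ triplets and the learner both have size polynomial in $L$, hence in $\lambda$. This contradicts the assumption. ∎

### A.6 Bounds for Smooth Tensors

We prove Theorem 4. Throughout, $s\ge2$.

**Lower bound.** This part holds in every dimension. Use the coordinates of A.3, and let the points $u_k$ form a grid of spacing $2h$ in $[0,1]^{D-1}$. Take smooth functions $\zeta$ and $\chi$ with values in $[0,1]$. Let $\zeta\ne0$ be supported in $(0,\frac14)$, and let $\chi$ be supported in the unit ball with $\chi(0)=1$. For a set $\sigma$ of indices, define
$$g_\sigma=\Big(1-ch^s\zeta(t)\sum_{k\in\sigma}\chi\big((u-u_k)/h\big)\Big)dt^2+|du|^2.$$
This tensor belongs to $\mathcal G_s$ for small $c$.

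Consider paths from $(0,u_k)$ to $(\frac14,u_k)$. If $k\in\sigma$, the straight path has energy $\frac1{16}-2\varepsilon$, where $\varepsilon\asymp h^s$. If $k\notin\sigma$, a path with $|u-u_k|<h$ throughout has energy at least $\frac1{16}$. Any other path has energy at least $(1-ch^s)/16+4h^2\ge\frac1{16}$.

The point $(-\sqrt{1/16-\varepsilon},\,u_k)$ is always at squared distance $\frac1{16}-\varepsilon$ from $(0,u_k)$. We have thus $\varepsilon$-shattered at least $ch^{-(D-1)}$ triplets, and Lemma 1(b) applies.

**Upper bound.** For $\mathcal C\subseteq\mathcal G_s$, let $\Gamma$ consist of all minimizers between points of $\mathcal X$ for tensors in $\mathcal C$. Put
$$\|f\|_\Gamma=\sup_{\gamma\in\Gamma}|E_\gamma(f)|.$$
Call $\mathcal C$ *$\delta$-small* if its diameter in this seminorm is at most $\delta$. Its distance functions then differ by at most $\delta$.

We show that, for small $\delta$, any $\delta$-small set splits into
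$$\exp\big(C\delta^{-(D-1)/s}\log^4(1/\delta)\big)\tag{5}$$
sets that are $\delta/2$-small. Starting from a finite sup-norm cover on $\Omega$ and iterating gives $H_s(\varepsilon)\le C\varepsilon^{-(D-1)/s}\log^4(1/\varepsilon)$. Lemma 1 then completes the proof.

*Step 1: the minimizers form few bundles.* Fix $g_0\in\mathcal C$. Every $\gamma\in\Gamma$ has $g_0$-energy within $2\delta$ of the minimum for its endpoints. Let $n_0$ be a large constant. Group the curves by their positions at the times $0,1/n_0,\dots,1$, rounded to precision $\delta$. There are at most $\delta^{-C}$ groups.

For $\gamma,\gamma'$ in one group, put $\bar\gamma=(\gamma+\gamma')/2$ and $w=(\gamma-\gamma')/2$. The tensor $g_0$ has a Lipschitz gradient, and all speeds are bounded. Expanding the energy therefore gives
$$C\delta\ge E_\gamma(g_0)+E_{\gamma'}(g_0)-2E_{\bar\gamma}(g_0)\ge c\|\dot w\|_2^2-C\|w\|_2^2.$$
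Also $\|w\|_2\le C\delta+\|\dot w\|_2/n_0$. For large $n_0$, each group thus has diameter at most $C\sqrt\delta$ in $H^1([0,1])$.

*Step 2: one scale of the tensor.* Expand the entries of the tensors on $\Omega$ in sufficiently regular compactly supported wavelets (Meyer, 1992). At dyadic scale $h$ there are $O(h^{-D})$ basis fields $\psi_k$. They are bounded by $C$ and are $C/h$-Lipschitz. Their supports lie in balls of radius $Ch$ centered on a grid of spacing $h$, with boundedly many fields per center. The coefficients are $O(h^s)$.

The scales $h<c\delta^{1/s}$ contribute at most $\delta/4$ to the diameter. Fix one of the other $O(\log(1/\delta))$ scales. Since $s\ge2$, we have $\sqrt\delta\le Ch$.

Let $v(\gamma)_k=E_\gamma(\psi_k)$. Choose a curve $\gamma_0$ in each group, and for $\gamma$ in that group put
$$\tilde v(\gamma)_k=\int_0^1\dot\gamma_0^{\mathsf T}\psi_k(\gamma)\dot\gamma_0\,dt.$$
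Step 1 gives $\|v(\gamma)-\tilde v(\gamma)\|_1\le Ch$.

Let $l_k$ be the length of $\gamma_0$ within distance $Ch$ of the support of $\psi_k$. Minimality of $\gamma_0$ gives $l_k\le Ch$, and bounded overlap gives $\sum_kl_k\le C$. Hence $\sum_kl_k^2\le Ch$. Within a group, it follows that
$$\|\tilde v(\gamma)\|_2\le C\sqrt h,\qquad\|\tilde v(\gamma)-\tilde v(\gamma')\|_2\le Ch^{-1/2}\|\gamma-\gamma'\|_\infty.$$

A ball of radius $Ch$ in $H^1([0,1])$ has sup-norm entropy $O(h/\rho)$ at scale $\rho$ (Birman and Solomjak, 1967). Let $\xi$ be a standard Gaussian vector. Dudley's entropy integral bounds the expected supremum of $|\xi\cdot\tilde v(\gamma)|$ over one group by
$$C\sqrt h+Ch^{-1/2}\int_0^{Ch}\sqrt{h/\rho}\,d\rho\le C\sqrt h.$$
Apply Gaussian concentration across the $\delta^{-C}$ groups, and add $Ch\,\mathbb E\|\xi\|_\infty$ for $v-\tilde v$. This yields
$$W:=\mathbb E\sup_{\gamma\in\Gamma}|\xi\cdot v(\gamma)|\le C\sqrt{h\log(1/\delta)}.$$

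*Step 3: covering.* We use the dual Sudakov inequality (Ledoux and Talagrand, 1991). For a seminorm with Gaussian mean $W$, it covers a Euclidean ball of radius $\rho$ by $\exp(C\rho^2W^2/\eta^2)$ seminorm balls of radius $\eta$.

The coefficient vectors at scale $h$ lie in a Euclidean ball of radius $\rho=Ch^{s-D/2}$. Take $\eta=c\delta/\log(1/\delta)$. The logarithm of the number of balls is at most
$$Ch^{2s+1-D}\delta^{-2}\log^3(1/\delta)\le C\delta^{-(D-1)/s}\log^3(1/\delta),$$
because $D\ge2s+1$ and $h\ge c\delta^{1/s}$. Intersecting these covers over all scales gives sets of diameter at most $\delta/2$, which proves (5). ∎

### A.7 Comments on the Simplified Distance

We justify the last column of the table. Approximate $g$ by Taylor polynomials on cubes of side $c\varepsilon^{1/s}$. This preserves the sign of every margin that is at least $\varepsilon$. The simplified margins are linear in the $O(\varepsilon^{-D/s})$ coefficients. A consistent halfspace can thus be found by linear programming, and the VC bound shows that $O(\varepsilon^{-D/s})$ triplets suffice.

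Conversely, let the points $x_k$ form a grid of spacing $2h$ in $[0,\frac12]^D$, and let $\chi$ be a bump on $\mathbb R^D$ as in A.6. The tensors
$$I+ch^s\sum_k\pm\chi\big((x-x_k)/h\big)\,e_1e_1^{\mathsf T}$$
shatter the triplets $(x_k,\ x_k+e_1/2,\ x_k+e_2/2)$ at simplified margin $ch^s/4$. The proof of Lemma 1(b) then gives the lower bound $c\,\varepsilon^{-D/s}$.
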